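# The range of edge universality for singular values of products of rectangular complex Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge statistics of a product of complex Ginibre matrices with dimensions $n_0,\dots,n_M$ are governed by the depth-to-width ratio $\Delta=\sum_j n_j^{-1}$. We determine how many singular values this remains true for. Let $N=n_0$ be the smallest dimension, put $\Delta_2=\sum_jn_j^{-2}$, and assume $\log\Delta=o(\log N)$. After centring, the $k$ largest logarithmic squared singular values are close in total variation to the first $k$ points of the critical process with parameter $\Delta$ if and only if $k=o\big((\Delta/\Delta_2^2)^{1/5}\big)$. The breakdown is caused by a deterministic distortion: after an explicit unfolding, the approximation holds for $k\le N^{-\varepsilon}\min(N,\Delta_2^{-2/3})$. Both results follow from comparison theorems for the $k$ largest singular values of two such products, valid for $N^\varepsilon\le k\le N^{1-\varepsilon}$.

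## 1 Introduction and main results

### 1.1 Introduction

The growth rates of long products of random matrices have been studied since Furstenberg and Kesten [FK]. For complex Gaussian factors they are values of the digamma function $\psi$ [Fo]. Finer questions arise when the size and the number of factors grow together.

Let
$$Y=X_M\cdots X_1,$$
where the $X_j$ are independent $n_j\times n_{j-1}$ matrices with independent standard complex Gaussian entries, and $n_j\ge n_0$. Given a centring constant $c$, let $x_1>\dots>x_{n_0}$ be the eigenvalues of $\log(Y^*Y)+c$. In these variables, the joint density found by Akemann, Ipsen and Kieburg [AIK] is proportional to
$$|W_w(x)|\prod_i e^{(1-i)x_i}\prod_{i<j}(1-e^{x_j-x_i}),\qquad W_w(x)=\det[w^{(j-1)}(x_i)]. \tag{1.1}$$
Here $w$ is the density of $c$ plus the sum of the logarithms of independent Gamma variables of shapes $n_1,\dots,n_M$.

Put $\Delta_r=\sum_{j=0}^Mn_j^{-r}$, and call $\Delta=\Delta_1$ the depth-to-width ratio (DWR). Liu, Wang and Wang [LWW] and Akemann, Burda and Kieburg [ABK] discovered three phases at the soft edge. For rectangular factors the critical phase is treated in [LWW] and the other two by Gu [Gu].

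- **High DWR** ($\Delta\to\infty$): the largest points are Gaussian.
- **Moderate DWR** ($\Delta\to\gamma$): the limit is the critical process.
- **Low DWR** ($\Delta\to0$): the limit is the Airy process.

These results, like the universality theorem of Ahn [Ah], concern a fixed number of points. Hanin and Paouris [HP] allow a growing number, for real factors in the high-DWR phase. Gorin and Sun [GS] found white noise in the global fluctuations. Total variation has been studied for entire matrices: Rácz and Richey [RR] found an error-function profile between Wishart and GOE matrices, Chételat and Wells [CW] found a sequence of Wishart thresholds, and Li and Woodruff [LW] treated a fixed number of factors. The covariance diffusion of a deep product with few inputs is analysed in [LDNR].

We ask how many of the largest singular values must be observed before they reveal anything about the dimensions beyond the DWR. This is a question about a marginal of (1.1), in which most of the spectrum is integrated out. To our knowledge it has not been considered before.

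### 1.2 Main results

All parameters depend on $N\to\infty$. Each product is assumed to satisfy
$$n_0\ge N,\qquad \log\Delta=o(\log N). \tag{A}$$
This covers the moderate phase and parts of both outer phases. It excludes ratios that are polynomially large or small, and hence bounded $M$. Define
$$\mu(s)=c+\sum_{j=0}^M\psi(n_j+s),\qquad m_i=\mu(1-i),\qquad t_i=\mu'(1-i).$$
The numbers $m_i$ and $t_i$ are the means and variances in the Gaussian limit of [Gu]. Write $x_{[k]}=(x_1,\dots,x_k)$. A tilde marks a second product, whose depth, dimensions and centring may all be different.

**Theorem 1.1 (Universality after unfolding).** *Let both products satisfy (A). Suppose that, for a fixed $\varepsilon>0$,*
$$N^\varepsilon\le k\le N^{1-\varepsilon},\qquad \max_{i\le k}|t_i-\tilde t_i|\le k^{-1/2-\varepsilon}.$$
*Let $T=\tilde\mu\circ\mu^{-1}$, extended arbitrarily where it is undefined. Then $d_{\rm TV}\big((Tx_i)_{i\le k},\tilde x_{[k]}\big)\to0$.*

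**Theorem 1.2 (Distance without unfolding).** *Let both products satisfy (A), and let $N^\varepsilon\le k\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then*
$$d_{\rm TV}(x_{[k]},\tilde x_{[k]})=\operatorname{erf}\big(\delta_k/\sqrt8\big)+o(1),\qquad \delta_k^2=\frac1\Delta\sum_{i\le k}(m_i-\tilde m_i)^2 .$$

Thus the distance is that between two vectors of independent Gaussians. This holds even in the moderate and low phases, where the points are neither Gaussian nor independent.

The critical process $\zeta^\gamma_1>\zeta^\gamma_2>\cdots$ is the determinantal process with kernel
$$K_{\rm crit}(x,y;\gamma)=\int_{1-i\infty}^{1+i\infty}\frac{ds}{2\pi i}\oint\frac{dt}{2\pi i}\,\frac{1}{s-t}\frac{\Gamma(t)}{\Gamma(s)}\frac{e^{\gamma s^2/2-ys}}{e^{\gamma t^2/2-xt}},$$
where the $t$-contour encircles $0,-1,-2,\dots$ within $\Re t<1$.

**Theorem 1.3 (Range of the critical process).** *Assume (A), $n_0=N$ and $c=-\sum_j\psi(n_j)$. Put $k_*=(\Delta/\Delta_2^2)^{1/5}$.*

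*(i) Uniformly for $1\le k\le N$,*
$$d_{\rm TV}(x_{[k]},\zeta^\Delta_{[k]})=\operatorname{erf}\sqrt{(k/k_*)^5/160}+o(1).$$
*If the distance is minimised over the centring and over critical parameters $\gamma\in[\Delta/2,2\Delta]$, then $160$ is replaced by $5760$.*

*(ii) If $k\le N^{-\varepsilon}\min(N,\Delta_2^{-2/3})$ for a fixed $\varepsilon>0$, then*
$$d_{\rm TV}\big((\Delta\,\mu^{-1}(x_i))_{i\le k},\ \zeta^\Delta_{[k]}\big)\to0 .$$

For square factors $k_*=(N^2/\Delta)^{1/5}$, and unfolding extends the range to $N^{2/3-\varepsilon}$. If $n_1,\dots,n_M\ge N^2$, then $k_*=N^{4/5+o(1)}$. Products with the same $N$ and the same DWR can therefore have very different ranges. We do not prove that the range in (ii) is optimal.

The higher power sums become visible one at a time, at $k\asymp N^{2/5},N^{4/7},N^{2/3},\dots$

**Corollary 1.4 (Hierarchy of thresholds).** *Let two products have all dimensions at least $N$, and centre each as in Theorem 1.3. Fix $r\ge2$ and suppose that*
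$$\Delta\to\gamma\in(0,\infty),\qquad \Delta_a=\tilde\Delta_a\ \ (a<r),\qquad N^{r-1}|\Delta_r-\tilde\Delta_r|\to d\in(0,\infty).$$
*If $k\le N$ and $kN^{-(2r-2)/(2r+1)}\to z\in[0,\infty]$, then*
$$d_{\rm TV}(x_{[k]},\tilde x_{[k]})\to\operatorname{erf}\frac{d\,z^{r+1/2}}{r\sqrt{8(2r+1)\gamma}}.$$

Such pairs exist for every $r$. For $N$ divisible by $(r+1)!$ and $0\le p\le r$, take $N\binom rp$ dimensions equal to $(r+1)N/(p+1)$. Assign even $p$ to one product and odd $p$ to the other.

The proofs use three known ideas: conditioning on the outer particles [BEY], Gaussian fluctuations from a change of variables [Jo], and approximate transport [BFG]. A leading-order replacement of $W_w$ by a product of differences appears in [FL]. Our main new tool is a version of this replacement that is accurate in total variation (Lemma 2.5). We combine it with a mixture formula for the conditional law of the largest points.

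## 2 Proofs of the main results

We may assume $\varepsilon<1/10$. Write $A\prec B$ if $|A|\le N^{o(1)}B$, with a deterministic factor that is uniform in the indices. A vector is *negligible* if its Euclidean norm is at most $N^{-\beta}$ for some fixed $\beta>0$. "With high probability" (w.h.p.) means with probability tending to one. Square brackets, as in $g[x,x']$, denote divided differences. Set
$$K=\lceil k^{1+\alpha}\rceil,\qquad J=\lfloor K/4\rfloor,\qquad L=10(\log N+\Delta+\tilde\Delta),\qquad u_i=x_i-m_i .$$
The constant $\alpha\in(0,\varepsilon/4]$ is fixed in Section 2.1. Note that $K\le N^{1-\varepsilon/2}$ and $L\prec1$. The series for $\psi'$ gives, for complex $|s|\le n_0/2$,
$$\mu'(s)=\Delta\Big(1+O\Big(\frac{1+|s|}{n_0}\Big)\Big),\qquad \mu^{(a+1)}(s)=O_a(\Delta n_0^{-a}),\qquad m_i-m_{i+1}\ge\Delta. \tag{2.1}$$

We compare the spectrum with an auxiliary one, obtained by adding a narrow layer. Let $G$ be an independent $n_0\times K$ Ginibre matrix, and let $y_1>\dots>y_K$ be the eigenvalues of $\log(G^*Y^*YG)+c$.

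**Lemma 2.1.** *W.h.p. the following hold.*

*(a) $|x_i-m_i|\le L$ and $|y_i-m_i|\le L$ for $i\le K$, and $x_j\le m_1-j\Delta/2$ for $j>J$.*

*(b) $y_i-x_i-\psi(K-i+1)\prec K^{-1/2}$ for $i\le J$.*

Next we define Gibbs measures with $\ell$ free points among $p$ points, where $(\ell,p)$ is $(K,K)$ or $(k,J)$. Freeze $x_{\ell+1}>\dots>x_p$ with $|u_j|\le L$. Let $\mathcal B(L')$ be the convex set of $(x_1,\dots,x_\ell)$ with $x_1>\dots>x_p$ and $|u_i|\le L'$ for $i\le \ell$. Put
$$\varphi(d)=\log(1-e^{-d}),\qquad U(d)=\log d+\varphi(d),\qquad r_i=\sum_{j\le p,\ j\ne i}\frac1{m_i-m_j}\prec1 .$$
For $h\in\mathbb R^\ell$, let $\mathbb Q_h$ be the probability measure on $\mathcal B(3L)$ with density proportional to
$$\exp\Big(\sum_{i\le \ell}\Big(h_iu_i-\frac{u_i^2}{2t_i}\Big)+\sum_{i<j\le p}U(x_i-x_j)\Big).$$
We say that a law $\nu$ *has field $h$* if three conditions hold:

- $\nu(\mathcal B(L))\to1$;
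- $h_i-h_1\prec1$;
- on $\mathcal B(3L)$, the gradients of the log-densities of $\nu$ and $\mathbb Q_h$ differ by a negligible vector.

Since $-2/d^2\le U''(d)<0$, the potential of $\mathbb Q_h$ has Hessian at least $1/(2\Delta)$. The concentration inequality for uniformly log-concave measures [BL] therefore gives
$$\mathbb E e^{\mathcal R-\mathbb E\mathcal R}\le e^{\Delta\|\nabla\mathcal R\|_\infty^2},\qquad \operatorname{Var}\mathcal R\le2\Delta\|\nabla\mathcal R\|_\infty^2 \tag{2.2}$$
for Lipschitz $\mathcal R$, under $\mathbb Q_h$ conditioned on any convex set. Reweighting by $e^{\mathcal R}$ thus costs $o(1)$ in total variation whenever $\Delta\|\nabla\mathcal R\|_\infty^2\to0$. In particular, a law with field $h$ is within $o(1)$ of $\mathbb Q_h$.

**Lemma 2.2.** *(a) The law of $y$ has field $h_i=(\psi(K-i+1)-\psi(i))/t_i-r_i$, with $(\ell,p)=(K,K)$.*

*(b) After changing $x$ on an event of probability $o(1)$, there is a $\sigma$-field $\mathcal F\supset\sigma(x_j:j>k)$ with the following property. W.h.p. the conditional law of $x_{[k]}$ given $\mathcal F$ has field $h_i=P(i/k)$, with $(\ell,p)=(k,J)$. Here $P$ is an $\mathcal F$-measurable polynomial of degree at most $R=R(\varepsilon,\alpha)$.*

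**Lemma 2.3.** *Let $\nu$ have field $h$. Then $h_i\prec1$, and under $\nu$, for every $f\in C_c^2((0,1))$,*
$$\frac1{\sqrt{k\Delta}}\sum_if(i/k)\big(u_i-t_i(h_i+r_i)\big)\Rightarrow\mathcal N\Big(0,\int f^2\Big). \tag{2.3}$$
*If $\ell=k$, then also $\nu(x_k-x_{k+1}\le k^{-1/20})\to0$.*

These lemmas are proved in Section 2.4. We apply them to conditional laws along arbitrary sequences of realisations in events of high probability. They identify the random field in Lemma 2.2(b) as follows.

**Lemma 2.4.** *For $f\in C_c^2((0,1))$ and $h$ as in Lemma 2.2(b),*
$$\frac1{\sqrt{k\Delta}}\sum_if(i/k)\big(u_i+\psi(i)\big)\Rightarrow\mathcal N\Big(0,\int f^2\Big), \tag{2.4}$$
$$A:=\frac1{\sqrt{k\Delta}}\sum_if(i/k)\big(t_i(h_i+r_i)+\psi(i)\big)\to0\quad\text{in probability}. \tag{2.5}$$

*Proof.* Apply (2.3) to $y$, and replace $y$ by $x$ using Lemma 2.1(b). The error is $\prec\sqrt{k/K}$, so (2.4) follows.

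The statistic in (2.4) is the sum of $A$ and the statistic in (2.3) for $x$. The variable $A$ is $\mathcal F$-measurable, and the second summand has the same Gaussian limit conditionally on $\mathcal F$. Comparing characteristic functions gives $\mathbb Ee^{i\lambda A}\to1$ for all real $\lambda$. ∎

### 2.1 Proof of Theorem 1.1

**Step 1: Estimates for the unfolding.** Put $\chi=\tilde\mu-\mu$. By (2.1), $\chi'\prec1$ on $|s|\le N/2$. Hence a Taylor polynomial of some degree $R_0=R_0(\varepsilon)$ approximates $\chi$, together with its derivative, within $N^{-2}$ on $|s|\le8N^{1-\varepsilon/2}$. Any polynomial $\pi$ of degree at most $R_0$ satisfies
$$\sup_{|s|\le8K}|\pi(s)|\le C(K/k)^{R_0}\max_{i\le k}|\pi(1-i)|. \tag{2.6}$$
Choose $\alpha=\varepsilon/(4R_0+4)$. The hypothesis on $t_i-\tilde t_i$ then gives $|\chi'|\le C\theta$ on $|s|\le 8K$, where $\theta=K^{-1/2}k^{-\varepsilon/2}$. Consequently $\tilde\Delta/\Delta\to1$, and
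$$T'-1\prec\theta,\qquad T''\prec\theta/K,\qquad t_i-\tilde t_i\prec\theta,\qquad r_i-\tilde r_i\prec\theta . \tag{2.7}$$
The first two bounds hold on $\mu([-2K,2K])$. Also $Tm_i=\tilde m_i$.

Suppose that $\nu$ has field $h$. We claim that its image under $T$ has field $h$ for the second product, with frozen points $Tx_j$. The constants $L$ and $3L$ change by factors $1+o(1)$, which will not matter.

To prove the claim, we show that the change of variables alters each partial derivative of the log-density by $\prec\theta$. This suffices because $\sqrt K\theta=k^{-\varepsilon/2}$. For the one-body terms and the Jacobian it follows from (2.7) and $h_i\prec 1$. The logarithmic interaction contributes
$$\sum_{j\ne i}\partial_{x_i}\log T[x_i,x_j]\prec K\cdot\theta/K .$$
For the remaining interaction put $\Psi(d)=d\varphi'(d)=d/(e^d-1)$. If $d=x-x'>0$, then
$$\partial_x\big(\varphi(Tx-Tx')-\varphi(d)\big)=\frac1d\Big(\frac{T'(x)}{T[x,x']}\Psi\big(d\,T[x,x']\big)-\Psi(d)\Big)\prec\theta e^{-d/4}.$$
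The same bound holds for $\partial_{x'}$. Since $\sum_je^{-|x_i-x_j|/4}\prec1$ on the box, the claim follows.

**Step 2: Coupling of the frozen points.** By (2.7), the fields of $y$ and $\tilde y$ in Lemma 2.2(a) differ by a negligible vector. Step 1 and (2.2), applied on $\tilde{\mathcal B}(2L)$, give $d_{\rm TV}(Ty,\tilde y)\to0$.

Couple the two models so that $Ty=\tilde y$ w.h.p., sampling all other variables from their conditional laws given $y$ and $\tilde y$ respectively. Lemma 2.1(b) and (2.7) then give, w.h.p.,
$$\tilde x_j-Tx_j\prec K^{-1/2}\qquad(j\le J). \tag{2.8}$$

**Step 3: Comparison of the fields.** Let $\nu,\tilde\nu$ be the conditional laws in Lemma 2.2(b), with fields $h,\tilde h$. Put $P_*=\sqrt{k\Delta}\,(P-\tilde P)$. Subtracting the two versions of (2.5) and using (2.7), we obtain
$$\frac1k\sum_if(i/k)\,\frac{t_i}{\Delta}\,P_*(i/k)\to0\quad\text{in probability}.$$
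Take $f(v)=v^af_0(v)$ for $0\le a\le R$, with a fixed nonzero bump function $f_0\ge0$. The matrix of the resulting linear system for the coefficients of $P_*$ converges to a positive definite Gram matrix. Hence $P_*\to0$, and
$$\Delta\sum_{i\le k}(h_i-\tilde h_i)^2\to0\quad\text{in probability}. \tag{2.9}$$

**Step 4: Replacement of the frozen points.** By Lemma 2.3 and (2.8), the convex set
$$\Omega=\{\xi\in\tilde{\mathcal B}(2L):\ \xi_k>\tilde x_{k+1}+k^{-1/10}\}$$
has probability $1-o(1)$ under both $T_*\nu$ and $\tilde\nu$. The frozen points of these two laws differ by $\prec k^{-2/5}$. Since $|U''(d)|\le2/d^2$, exchanging them changes the gradient of the log-density on $\Omega$ by a vector whose $\ell^1$ norm is
$$\prec k^{-2/5}\sum_{i\le k<j\le J}\max\big(k^{-1/10},(j-i)\Delta-5L\big)^{-2}\prec k^{-1/5}. \tag{2.10}$$
Now (2.2) and (2.9) give $d_{\rm TV}(T_*\nu,\tilde\nu)\to0$ in probability. The distance between the unconditional laws is at most the expectation of this distance. ∎

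### 2.2 Proof of Theorem 1.2

We pass to subsequences freely, and assume that $\delta_k\to\delta\in[0,\infty]$.

Suppose first that $\tilde\Delta/\Delta$ stays away from $1$. Since $m_1-m_k\sim k\Delta$ and $\tilde m_1-\tilde m_k\sim k\tilde\Delta$, Lemma 2.1(a) shows that the distance tends to $1$. In this case $\delta=\infty$ as well. We may therefore assume $\tilde\Delta/\Delta\to1$.

If $\delta>0$, the polynomial approximation of $\chi$ gives, along a subsequence and uniformly in $i\le k$,
$$\tilde m_i-m_i=\delta_k\sqrt{\Delta/k}\,\big(f_*(i/k)+o(1)\big), \tag{2.11}$$
where $f_*$ is a polynomial with $\int_0^1f_*^2=1$. If $\delta=0$, put $f_*=1$.

**Step 1: Lower bound.** Let $\delta>0$, and evaluate the statistic in (2.4) on $\tilde x$ instead of $x$. By (2.4) for the second product and (2.11), its limiting variance is unchanged and its centre moves by $\delta_k(\int ff_*+o(1))$. Letting $f\to f_*$ in $L^2$ gives $\liminf d_{\rm TV}\ge\operatorname{erf}(\delta/\sqrt8)$.

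**Step 2: Upper bound.** Let $\delta<\infty$. Equivalence of norms on polynomials gives $\chi\prec k^{-1/2}$ and $\chi'\prec k^{-3/2}$ on $|s|\le k$. So Section 2.1 applies. By (2.6), $\chi\prec k^{-2/5}$ on $|s|\le8K$, and (2.8) becomes $\tilde x_j-x_j\prec k^{-2/5}$.

We may thus use $\Omega$ and (2.10) to compare $\nu$ itself with $\tilde\nu$. On $\Omega$, up to a negligible vector,
$$\partial_i\log\frac{d\tilde\nu}{d\nu}=\tilde h_i-h_i+\frac{\tilde m_i-m_i}{t_i}.$$
Let $\mathbb Q$ be $\mathbb Q_h$ conditioned on $\Omega$. By (2.2), (2.9) and (2.11), $\nu$ is within $o(1)$ of $\mathbb Q$, and $\tilde\nu$ is within $o(1)$ of $\mathbb Q$ reweighted by $e^Z$, where
$$Z=\frac{\delta}{\sqrt{k\Delta}}\sum_{i\le k}f_*(i/k)\,(u_i-\mathbb E_{\mathbb Q}u_i).$$
The variance bound in (2.2) allows us to centre (2.3) by its mean, and then to approximate $f_*$ in $L^2$ by functions in $C^2_c((0,1))$. Hence $Z\Rightarrow\mathcal N(0,\delta^2)$. The first bound in (2.2) makes $e^Z$ uniformly integrable. Therefore, in probability,
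$$d_{\rm TV}(\nu,\tilde\nu)=\frac12\,\mathbb E_{\mathbb Q}\Big|\frac{e^Z}{\mathbb E_{\mathbb Q}e^Z}-1\Big|+o(1)\to\operatorname{erf}(\delta/\sqrt8).$$
Taking expectations completes the proof. ∎

### 2.3 Proofs of Theorem 1.3 and Corollary 1.4

With $c=-\sum_j\psi(n_j)$, the recurrence for $\psi$ gives
$$m_i=-\sum_{a\ge1}\Delta_a\sum_{b=1}^{i-1}b^{a-1},\qquad \Delta_{a+1}\le\Delta_a/N. \tag{2.12}$$

**Step 1: The critical process as a second product.** Fix $\gamma>0$, and consider the centred product with $\lceil\gamma B\rceil$ dimensions all equal to $B$. It has $m_i=-(i-1)\gamma+O(i^2/B)$. Apply Theorem 1.2 to sizes $B\le B'$ with $k=\lceil B^{1/4}\rceil$. It shows that the laws of any fixed number of largest points form a Cauchy sequence in total variation as $B\to\infty$.

By [LWW, Theorem 1.2], the correlation kernels of these centred products converge locally uniformly to $K_{\rm crit}(\cdot,\cdot\,;\gamma)$. (The centring used there differs from ours by $O(1/B)$.) So the total variation limit is the law of the corresponding points of $\zeta^\gamma$.

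Taking $B$ sufficiently large for each $N$, we may therefore use $\zeta^\gamma$ as the second product in Theorems 1.1 and 1.2, with $\tilde\mu(s)=\gamma s$, whenever $\log\gamma=o(\log N)$. For Theorem 1.1 we also use that the unfoldings converge locally in $C^1$. The laws of the unfolded points then converge in total variation.

**Step 2: Evaluation.** For $N^{1/3}\le k\le N^{9/10}$, (2.12) gives
$$m_i+(i-1)\Delta=-\tfrac12\Delta_2\,i(i-1)\big(1+O(k/N)\big).$$
Hence $\delta_k^2\sim(k/k_*)^5/20$ when $\gamma=\Delta$. Optimising the centring and $\gamma$ subtracts the best affine approximation. This replaces $\int_0^1v^4/4\,dv=1/20$ by $\int_0^1(v^2-v+\frac16)^2/4\,dv=1/720$.

Since $N^{-2}\le\Delta_2\le\Delta/N$, we have $N^{2/5-o(1)}\le k_*\le N^{4/5+o(1)}$. The distance is monotone in $k$, so (i) extends to all $k\le N$.

For (ii) we may assume that $\varepsilon$ is small and, by monotonicity, that $k$ is the largest permitted value. Then $t_i-\Delta=O(k\Delta_2)=O(k^{-1/2}N^{-3\varepsilon/2})$, and Theorem 1.1 applies.

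In Corollary 1.4, for $k\to\infty$ with $k=o(N)$, (2.12) gives $|m_i-\tilde m_i|=dN^{1-r}(i^r/r+o(k^r))$. Thus
$$\delta_k^2\sim \frac{d^2k^{2r+1}N^{2-2r}}{r^2(2r+1)\gamma}.$$
Theorem 1.2 and monotonicity give the result. ∎

### 2.4 Proofs of the lemmas

*Proof of Lemma 2.1.* By successive QR factorisations, $Y$ has the singular values of a product of independent upper triangular $n_0\times n_0$ matrices. The $j$th has standard Gaussian entries above the diagonal, and its $i$th squared diagonal entry is Gamma of shape $n_j-i+1$. Deleting the first $i-1$ rows of the product leaves the analogous product for the dimensions $n_j-i+1$. By the Eckart–Young theorem,
$$\mathbb E\sum_{a\ge i}e^{x_a}\le e^c\prod_{j=0}^M(n_j-i+1). \tag{2.13}$$

By unitary invariance, we may take the $e^{y_i}$ to be the squared singular values of $\Lambda^{1/2}G$, where $\Lambda=\operatorname{diag}(e^{x_a})$. Deleting rows again gives $\mathbb E[e^{y_i}\mid x]\le K\sum_{a\ge i}e^{x_a}$.

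An $n\times i$ Ginibre matrix $X$ satisfies $\mathbb E(X^*X)^{-1}=(n-i)^{-1}I$. Restricting $YG$ to $i$ columns and applying this to each factor gives $\mathbb Ee^{-y_i}\le ie^{-c}\prod_j(n_j-i)^{-1}$.

For $i\le N/2$, both products over $j$ are within a factor $e^{2\Delta}$ of $e^{m_i-c}$. Apply Markov's inequality to each of the three bounds with the factor $Ni^2$. W.h.p.,
$$\sum_{a\ge i}e^{x_a}\le N^3e^{m_i+2\Delta}\quad(i\le2K),\qquad N^{-4}e^{m_i-2\Delta}\le e^{y_i}\le N^4\sum_{a\ge i}e^{x_a}\quad(i\le K).$$
These give the bounds on $y_i$ and the upper bound on $x_i$. For the lower bound on $x_i$, use
$$\sum_{a\ge i}e^{x_a}\le2Ke^{x_i}+N^3e^{m_{2K}+2\Delta},\qquad m_i-m_{2K}\ge K\Delta .$$
The product in (2.13) is at most $e^{-(i-1)\Delta}\prod_jn_j$ for every $i\le n_0$. This gives the last assertion of (a).

For (b), keep the first $K'=\lfloor K/2\rfloor$ rows of $\Lambda^{1/2}G$. By the preceding bounds, w.h.p. the discarded rows have norm smaller than $e^{x_J/2}$ by more than any power of $N$. The retained rows have the singular values of $\Lambda^{1/2}B$, where $B$ is a $K'\times K'$ lower triangular matrix with standard Gaussian entries below the diagonal and $B_{jj}^2$ Gamma of shape $K-j+1$. Write
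$$\Lambda^{1/2}B=(I+F)\operatorname{diag}(e^{x_j/2}B_{jj}),\qquad F_{ij}=e^{(x_i-x_j)/2}B_{ij}/B_{jj}\quad(i>j).$$
W.h.p. all off-diagonal entries of $B$ are at most $\log N$ in modulus, and $B_{jj}^2/(K-j+1)-1\prec K^{-1/2}$. By (a), the absolute row and column sums of $F$ are $\prec K^{-1/2}$, and hence so is $\|F\|$. The sequence $e^{x_j}(K-j+1)$ is decreasing, and $\psi(K-j+1)=\log(K-j+1)+O(1/K)$. This proves (b). ∎

*Proof of Lemma 2.3.* It suffices to consider $\mathbb Q_h$, whose density we denote by the same symbol. Define $g$ by
$$g(\mu(s))=\mu'(s)f((1-s)/k)/\sqrt{k\Delta},$$
and let $S=\mathrm{id}+\lambda g$ with $\lambda\in\mathbb R$ fixed. Then $g^{(a)}\prec k^{-1/2-a}$ for $a\le2$, and $g$ vanishes within $3L$ of $m_j$ for $j\ge k$. Moreover $\mathcal B(L)\subset S\mathcal B(2L)\subset\mathcal B(3L)$.

On $\mathcal B(2L)$, for $i<k$ and $j>i$,
$$g[x_i,x_j]\prec\frac{k^{-1/2}}{k+j},\qquad g[x_i,x_j]-g[m_i,m_j]\prec\frac{k^{-3/2}}{k+j}.$$
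So $S$ changes the logarithmic interaction by
$$\lambda\sum_{i<j}g[m_i,m_j]+o(1)=\lambda\sum_ig(m_i)r_i+o(1).$$
It changes each term $\varphi(x_i-x_j)$ with $i<k$ by $\prec k^{-3/2}e^{-(x_i-x_j)/4}$, and its log-Jacobian is $\prec k^{-1/2}$. Hence
$$\log\frac{\mathbb Q_h(Sx)\prod_iS'(x_i)}{\mathbb Q_h(x)}=\sum_i\Big(\lambda g(x_i)\Big(h_i-\frac{u_i}{t_i}\Big)-\frac{\lambda^2g(x_i)^2}{2t_i}+\lambda g(m_i)r_i\Big)+o(1). \tag{2.14}$$
The integral of this ratio against $\mathbb Q_h$ over $\mathcal B(2L)$ equals $\mathbb Q_h(S\mathcal B(2L))$, which tends to $1$.

First take a nonzero $f\ge0$ and $\lambda=\operatorname{sign}h_1$. The right side of (2.14) is $|h_1|\sqrt{k\Delta}\,(\int f+o(1))$ plus a term $\prec\sqrt k$. Therefore $h_1\prec1$.

For general $f$, we may now replace $g(x_i)$ by $g(m_i)$ in (2.14). The right side becomes $-\lambda Z-\frac{\lambda^2}2\int f^2+o(1)$, where $Z$ is the statistic in (2.3). Thus the Laplace transform of $Z$, restricted to $\mathcal B(2L)$, converges to the Gaussian one.

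For the last assertion, move only the free points, by $g(x)=k^{-1/20}(1-(x-x_{k+1}))_+$. On $\mathcal B(2L)$, only $N^{o(1)}$ points move. Their interaction with the frozen points increases, because $U$ is increasing. Since $0<dU'(d)\le2$, the interaction of two free points changes by at most $Ck^{-1/20}/\max(1,|x_i-x_j|)$. These changes, the one-body terms and the log-Jacobian add up to $\prec k^{-1/20}$. So the image of $\mathcal B(2L)$ has probability $1-o(1)$, and on this image $x_k-x_{k+1}>k^{-1/20}$. ∎

The proof of Lemma 2.2 needs an expansion of the determinant in (1.1). Put $\phi(z)=z-\log(1+z)$.

**Lemma 2.5.** *Let $w$ be a probability density with log-Laplace transform $\kappa(s)=\hat cs+\sum_b\phi(s/b)$, where $b$ runs over a finite or countable list in $[n_0,\infty)$. Suppose that $\hat\mu=\kappa'$ satisfies*
$$\hat\mu=\mu+O(\log n_0),\qquad\hat\mu'=\mu'+O(1/n_0)\qquad\text{for complex }|s|\le n_0/3. \tag{2.15}$$
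*Then $\sigma=-w'/w$ and $q(x,x')=\partial_x\log\sigma[x,x']$ extend analytically to arguments in $\mu(\{|s|\le2K\})$, where*
$$\sigma'(\mu(s))-1/\mu'(s)\prec N^{-1},\qquad q\prec N^{-1},\qquad\nabla q\prec N^{-2}. \tag{2.16}$$
*If $\hat\mu=\mu$, then also $\sigma(\mu(s))-s\prec N^{-1}$. Finally, for $\ell\le K$ distinct real points with $|u_i|\le3L$, up to a negligible vector,*
$$\partial_i\log|W_w(x_1,\dots,x_\ell)|=\sum_{j\ne i}\frac1{x_i-x_j}-\frac{u_i}{t_i}-\sigma(m_i)+\sum_{j\le\ell}q(m_i,m_j). \tag{2.17}$$

*Proof.* **Step 1: The weight.** Put $\rho=n_0/\log n_0$. On $|s|\le8\rho$ we have $\hat\mu'(s)=\sum_b(b+s)^{-2}=\Delta(1+o(1))$. For real $s$ in this disc, Laplace inversion gives
$$w(\hat\mu(s))=e^{\kappa(s)-s\hat\mu(s)}A(s),\qquad A(s)=\frac1{2\pi i}\int\exp\Big(\sum_b\phi\Big(\frac z{b+s}\Big)\Big)dz,$$
along the imaginary axis. Observe that
$$\frac d{dv}\Re\phi(ve^{i\omega})=\frac{v(\cos2\omega+v\cos\omega)}{|1+ve^{i\omega}|^2}.$$
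For $\pi/2\le|\omega|\le5\pi/8$, each factor $e^\phi$ is thus bounded by $1$, and it is $O(1/v)$ at infinity. We may therefore move the contour to the rays $\arg z=\pm5\pi/8$.

For $|\omega|$ near $5\pi/8$, the same formula gives $\Re\phi\le-C^{-1}\min(v^2,v)$. So for all complex $|s|\le8\rho$, the integrand on the rays is bounded by $\exp(-C^{-1}\Delta\min(|z|^2,n_0|z|))$. Hence $A$ is analytic there. Rescaling $z$ by $\Delta^{-1/2}$ shows that $A=(2\pi\Delta)^{-1/2}(1+o(1))$ uniformly.

This continues $w$ analytically and without zeros. By Cauchy's estimate,
$$\sigma(\hat\mu(s))=s-\frac{A'(s)}{A(s)\hat\mu'(s)}=s+O\Big(\frac1{\rho\Delta}\Big)\qquad(|s|\le6\rho). \tag{2.18}$$
In particular $\sigma'=(1+o(1))/\Delta$ on the disc $|x-m_1|\le2\rho\Delta$. So $\sigma$ is univalent there, and its image contains $|z|\le\rho$. Cauchy's estimate for $\log(\Delta\sigma[x,x'])=o(1)$ gives the bounds on $q$.

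For $|s|\le2K$, (2.15) gives $\mu(s)=\hat\mu(s')$ with $s'=s+O(\Delta^{-1}\log n_0)$. Differentiating (2.18) at $s'$, and using (2.1) and (2.15), gives the first bound in (2.16).

**Step 2: The determinant.** Let $\tau=\sigma'\circ\sigma^{-1}$, so that $|\tau|\le2/\Delta$ on $|z|\le\rho$. Put $\mathcal D=z-\tau\partial_z$. Then $-\partial_x(w\cdot F\circ\sigma)=w\cdot(\mathcal DF)\circ\sigma$ for analytic $F$.

For complex $|z_i|<\rho/100$, define $\pi_j(z)=\prod_{a\le j}(z-z_a)$ and $F_j=\pi_j(\mathcal D)1$. When $z_i=\sigma(x_i)$, row and column operations give
$$W_w(x)=\pm\prod_iw(x_i)\prod_{i<j}(z_i-z_j)\ \det\big(F_j[z_1,\dots,z_{i+1}]\big)_{i,j=0}^{\ell-1}. \tag{2.19}$$
The ratios $g_j=F_j/\pi_j$ satisfy $g_0=1$ and
$$g_j=g_{j-1}-\frac{\tau}{z-z_j}\Big(g_{j-1}'+\frac{\pi_{j-1}'}{\pi_{j-1}}g_{j-1}\Big).$$
Start from the annulus $\rho/20\le|z|\le\rho$, and move both boundary circles inwards by $\rho/(20\ell)$ at each step. Cauchy's estimate gives $\|g_j-g_{j-1}\|\le C\ell\Delta^{-1}\rho^{-2}\|g_{j-1}\|$ on successive annuli. Therefore
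$$|g_j-1|\le C\vartheta\quad\text{on }0.1\rho\le|z|\le0.9\rho,\qquad \vartheta=\frac{\ell^2}{\Delta\rho^2}\to0 .$$
The entries in (2.19) are
$$F_j[z_1,\dots,z_{i+1}]=\delta_{ij}+\frac1{2\pi i}\oint\frac{\pi_j}{\pi_{i+1}}(g_j-1)\,dz .$$
Use the circle $|z|=0.9\rho$ when $i\ge j$, and $|z|=0.1\rho$ when $i<j$. After multiplication by $(\rho/3)^{i-j}$, the integral is at most $C\vartheta2^{-|i-j|}$ in modulus. So the matrix is conjugate to $I+\mathcal E$ with $\|\mathcal E\|\le C\vartheta$. Its determinant is $e^E$, where $E=\operatorname{Tr}\log(I+\mathcal E)$ is analytic on the polydisc and $|E|\le C\ell\vartheta$.

The points $z_i=\sigma(x_i)$ are $o(\rho)$. Cauchy's estimate along complex lines with direction $(e^{i\omega_1},\dots,e^{i\omega_\ell})$ gives $\sum_i|\partial_{z_i}E|\le C\ell\vartheta/\rho\prec(K/N)^3$. Thus $\nabla_xE$ is negligible. The other factors in (2.19) contribute
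$$-\sigma(x_i)+\sum_{j\ne i}\Big(\frac1{x_i-x_j}+q(x_i,x_j)\Big).$$
By (2.16), this differs from the right side of (2.17) by $\prec N^{-1}$ in each coordinate. ∎

*Proof of Lemma 2.2.* (a) The density of $y$ is (1.1) with $K$ points and Gamma shapes $n_0,\dots,n_M$. Since
$$\log\frac{\Gamma(n+s)}{\Gamma(n)}=\psi(n)s+\sum_{b=n}^\infty\phi(s/b),$$
Lemma 2.5 applies with $\hat\mu=\mu$. Up to errors $\prec N^{-1}$, the field is
$$1-i-\sigma(m_i)+\sum_{j\ne i}\frac{\sigma'(m_i)}{\sigma(m_i)-\sigma(m_j)}-r_i=\frac1{t_i}\sum_{j\le K,\ j\ne i}\frac1{j-i}-r_i .$$
The last sum is $\psi(K-i+1)-\psi(i)$. Lemma 2.1(a) supplies the localisation.

(b) **Step 1: Truncation.** In the definition of $w$, replace each Gamma variable by $D\cdot\mathrm{Beta}(n_j,D-n_j)$. The new weight $w_D$ is the density of
$$c_D-\sum_{a=1}^dE_a/b_a,\qquad c_D=c+M\log D .$$
Here the $E_a$ are independent standard exponentials, and $\mathbf b=(b_a)$ lists the integers $n_j,\dots,D-1$ for $j=1,\dots,M$.

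As $D\to\infty$ with the dimensions fixed, $w_D$ and its derivatives converge pointwise to those of $w$. By Andréief's identity, the normalising constant of (1.1) is a fixed multiple of $\prod_i\int e^{(1-i)x}w_D\,dx$, so it converges too. (The determinant has constant sign by (2.20) below.) By Scheffé's lemma, we may choose $D=D(N)$ so large that the law of $x$ changes by $o(1)$.

**Step 2: A mixture formula.** Put $z_i=c_D-x_i>0$, and view $\mathbf b$ as a diagonal matrix. For a Haar orthonormal frame $e_1,\dots,e_\ell$ in $\mathbb C^d$,
$$W_{w_D}(x_1,\dots,x_\ell)=C_{\mathbf b,\ell}\prod_{i<j}(x_i-x_j)\prod_iz_i^{d-\ell}\ \mathbb E\exp\Big(-\sum_iz_i\langle e_i,\mathbf be_i\rangle\Big), \tag{2.20}$$
with $C_{\mathbf b,\ell}\ne0$. This holds for every positive list $\mathbf b$.

To verify it, assume by continuity that the $b_a$ are distinct. The Harish-Chandra–Itzykson–Zuber formula [IZ], with $d-\ell$ arguments tending to zero, expresses the expectation as a constant times
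$$\frac{\det\big[\,e^{-z_ib_a}\ \big|\ b_a^{\,n}\,\big]_{a\le d;\ i\le\ell,\ 0\le n<d-\ell}}{\prod_{i<j}(z_j-z_i)\prod_iz_i^{d-\ell}}.$$
Multiply the matrix on the left by $\big(b_a^{\,j}/\prod_{a'\ne a}(b_a-b_{a'})\big)_{0\le j<d,\ a\le d}$. The result is block triangular, with one constant diagonal block. The other diagonal block consists of the divided differences of $b\mapsto b^je^{-z_ib}$ over $\mathbf b$, for $j<\ell$. These are constant multiples of $w_D^{(j)}(x_i)$, which proves (2.20).

Insert (2.20) with $\ell=n_0$ in (1.1), and regard the frame as an additional random variable. Let $\mathcal F$ be generated by $(x_j,e_j)_{j>k}$. Let $\hat{\mathbf b}$ be the spectrum of the compression of $\mathbf b$ to the orthogonal complement of $e_{k+1},\dots,e_{n_0}$, and let $\hat w$ be the corresponding weight, with the same $c_D$.

This complement has dimension $\hat d$ with $\hat d-k=d-n_0$. We can therefore integrate out $e_1,\dots,e_k$ by using (2.20) in reverse. The conditional density of $x_{[k]}$ is proportional to
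$$|W_{\hat w}(x_{[k]})|\prod_{i\le k}e^{(1-i)x_i}\prod_{i<j\le k}(1-e^{x_j-x_i})\prod_{i\le k<j}e^{U(x_i-x_j)}. \tag{2.21}$$

**Step 3: The field.** By interlacing, the counting functions of $\mathbf b$ and $\hat{\mathbf b}$ differ by at most $n_0$. For $|s|\le n_0/3$, summation by parts shows that the compression changes $\sum(b+s)^{-1}$ by $O(1)$ and $\sum(b+s)^{-2}$ by $O(1/n_0)$. Moreover, as $D\to\infty$,
$$c_D-\sum_a(b_a+s)^{-1}\to\mu(s)-\psi(n_0+s)$$
locally uniformly. So $\hat w$ satisfies (2.15) when $D$ is large enough.

Put $V(x)=\sum_{j>J}U'(x-x_j)$. By Lemma 2.1(a), w.h.p. $V$ is analytic on $|x-m_1|\le J\Delta/4$, and there
$$|V'|\le C\sum_{j>J}(j\Delta)^{-2}\prec1/K .$$
By (2.17) and (2.21), the field is $H(1-i)$, where
$$H(s)=s-\sigma(\mu(s))+\sum_{j\le k}q(\mu(s),m_j)+V(\mu(s)).$$
By (2.16), $H$ is analytic on $|s|\le J/8$ with $H'\prec1/K$. In particular $H-H(0)\prec1$ on this disc. Its Taylor polynomial of degree $R$ approximates it on $|s|\le k$ with error $\prec(Ck/K)^R$. This is at most $N^{-1}$ for a suitable $R=R(\varepsilon,\alpha)$.

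Finally, by Lemma 2.1(a) and Markov's inequality, w.h.p. the conditional probability of $\mathcal B(L)$ is $1-o(1)$. ∎
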